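# The Memory Cost of Inference in Streaming $r$-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the accuracy of inference on a single PCA quantity, such as an eigenvalue, a loading or an entry of the spectral projector, depends on the memory of a one-pass algorithm. For Gaussian data in dimension $d$ and a memory of $Rd$ bits, we prove an efficiency bound that holds for every algorithm. We also construct an asymptotically normal estimator with valid confidence intervals. At polynomial sample sizes the two variances agree, including the constant, for every $R$ when the tail spectrum is asymptotically flat, and for every well-conditioned covariance as $R\to0$. For the top eigenvalue, the classical variance $2\lambda_1^2$ becomes $2(\lambda_1+\tau)^2$, where $\tau=\bar\lambda/(4^R-1)$ and $\bar\lambda$ is the average eigenvalue. For a loading, the variance grows like $R^{-1}$ in the spiked model and like $R^{-2}$ outside it. For every rank $r\le d/2$, the parametric rate for the explained variance costs $\Theta(dr)$ bits, whereas $d$ bits suffice for an entry of the projector.

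## 1 Introduction

Streaming principal component analysis (PCA) is used when the sample covariance matrix is too large to store. Oja's algorithm [1] keeps only a $d\times r$ matrix:
$$U_t=\mathrm{QR}\big(U_{t-1}+\eta X_tX_t^\top U_{t-1}\big).$$
A confidence interval, however, usually concerns one number, and writing that number down takes $O(\log n)$ bits. It is therefore unclear whether inference needs a large state at all, and how much precision is lost when the state is small.

**Prior work on inference for PCA.** Lunde, Sarkar and Ward [2] and Kumar, Pandey and Sarkar [3] developed distributional theory for rank-one Oja iterates. Xu and Li [4] treated general rank and general covariance, obtaining row-wise Gaussian approximations and a consistent online bootstrap. Their procedure stores $dr$ real numbers per bootstrap replicate. They compare its variance with the offline variance of Yan, Chen and Fan [5], and they list inference under quantization as an open direction. Offline efficiency for loadings is established in [6]. The benchmarks in [5, 6] assume unlimited memory, so they do not identify the best variance available to a streaming method.

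**Memory lower bounds.** Known bounds concern, for example, detection of planted structure [7], the information an accurate principal component must retain about its sample [8], and streaming estimation of a mean vector [9]. They hold up to constants or larger factors, for detection problems or high-dimensional outputs. Two methods are closer to ours: Fisher information bounds for quantized observations [10], and the analysis of the coin problem by Braverman, Garg and Woodruff [11]. We know of no earlier exact efficiency bound for a scalar functional of a covariance matrix under a memory constraint.

### 1.1 Contributions

| Target | Unlimited memory | $s$ bits |
|---|---|---|
| Top eigenvalue | $2\lambda_1^2$ | $2(\lambda_1+\tau)^2$ |
| Small loading, spiked model | $\sigma^2\lambda_1/(\lambda_1-\sigma^2)^2$ | $\sigma^2(\lambda_1+\tau)/(\lambda_1-\sigma^2)^2$ |
| Small loading, general covariance | order $1$ | order $(d/s)^2$ as $s/d\to0$ |
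| Explained variance, $r\le\sqrt d$, $s\ge d$ | order $r$ | order $r\max(1,dr/s)$ |

*Table 1. Optimal mean squared error multiplied by $n$, with $\tau=\bar\lambda/(4^{s/d}-1)$. The first three rows take $d\to\infty$ at fixed $s/d$. The first row is attained for every covariance in our class and is optimal for flat tails.*

**An efficiency bound with limited memory.** No algorithm extracts asymptotically more Fisher information than one that stores a few quantized vectors and projects each observation onto them. This turns the problem into an optimal design problem with a bit budget (Theorem 1).

**A matching estimator.** The classical one-step estimator needs a pilot estimate of $\Sigma$, which does not fit in memory. We recover the same pilot from the stream whenever it is needed. Almost all of the memory can then hold a quantized influence function (Theorem 2).

**Dependence on rank.** The explained variance is a scalar, yet it needs order $dr$ bits even as $n\to\infty$. An entry of the projector needs only $d$ bits at any rank (Theorem 5).

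### 1.2 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. We abbreviate $\operatorname{tr}(A^2)$ as $\operatorname{tr}(A)^2$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, with eigenvectors $u^{(j)}$ and mean $\bar\lambda$. Information is measured in nats and memory in bits. Limits are taken as $d\to\infty$. Constants $c,C$ and those hidden in $\lesssim$ do not depend on $d$, $n$ or the algorithm.

## 2 Problem formulation and preliminaries

Fix known constants $\kappa>1$ and $\mu>0$.

**Assumption 1.** The observations $X_1,\dots,X_n$ are i.i.d. $N(0,\Sigma)$, and $\Sigma$ belongs to
$$\mathcal C_r=\{\Sigma:\ \kappa^{-1}\le\lambda_d,\quad \lambda_{r+1}\le\mu-\kappa^{-1},\quad \mu+\kappa^{-1}\le\lambda_r,\quad \lambda_1\le\kappa\}.$$

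**Functionals.** Let $P$ be the projector onto the top $r$ eigenvectors. Fix $p\ge0$ variables of interest and set $\mathcal E=\operatorname{span}(e_1,\dots,e_p)$. For a fixed scalar $\beta$ and a fixed symmetric matrix $B$ supported on $\mathcal E$, the target is
$$f(\Sigma)=\operatorname{tr}[(B+\beta\Sigma)P].$$
This includes $\lambda_1+\dots+\lambda_r$ and the entries of $P$. Its gradient
$$D=\beta P+\sum_{j\le r<l}\frac{u^{(j)\top}Bu^{(l)}}{\lambda_j-\lambda_l}\big(u^{(j)}u^{(l)\top}+u^{(l)}u^{(j)\top}\big)$$
has rank at most $2r$. Because of the gap, $D$ is locally Lipschitz in $\Sigma$ in the Frobenius norm, uniformly in $d$ and $r$.

**Streaming estimators.** An *$s$-bit estimator* updates a state $M_t=\phi_t(M_{t-1},X_t,\omega)\in\{0,1\}^s$ and outputs a function of $(M_n,\omega)$. The maps are arbitrary and measurable, and $\omega$ is a read-only random seed independent of the data. Only the state carried between observations is charged. We write $R=s/d$.

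Known eigenvectors could be built into the maps $\phi_t$ at no cost. We therefore measure risk over neighborhoods that leave the unlabelled basis unknown. With $\mathbb G$ the group of orthogonal matrices fixing $\mathcal E$ pointwise, put
$$\mathcal N(\Sigma)=\{O\Sigma'O^\top:\ O\in\mathbb G,\ \|\Sigma'-\Sigma\|\le n^{-1/2}\log n\}.$$
The functional $f$ is invariant under $\mathbb G$.

**Designs and their costs.** A *design* is a matrix $H\succeq0$ with $H\mathcal E=0$. It describes the experiment that observes the first $p$ coordinates of $X$ together with $H^{1/2}X+N(0,I_d)$. Let $W=[e_1,\dots,e_p,H^{1/2}]$ and $T=\operatorname{diag}(0_p,I_d)$. The Fisher information of this experiment along $\Sigma+\theta\Delta$ is
$$\mathcal I_H(\Delta)=\tfrac12\operatorname{tr}(K_H\Delta)^2,\qquad K_H=W(W^\top\Sigma W+T)^{-1}W^\top .$$
Define two costs,
$$\underline c(H)=\tfrac12\log_2\det(I+H\otimes\Sigma),\qquad \overline c(H)=\tfrac d2\log_2\det(I+\bar\lambda H),$$
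and the corresponding variances
$$\underline V_s=\sup_{\Delta=\Delta^\top}\ \inf_{\underline c(H)\le s}\frac{\langle D,\Delta\rangle^2}{\mathcal I_H(\Delta)},\qquad \overline V_s=\sup_{\Delta=\Delta^\top}\ \inf_{\overline c(H)\le s}\frac{\langle D,\Delta\rangle^2}{\mathcal I_H(\Delta)}.$$
Without the budget, both equal the classical bound $2\operatorname{tr}(D\Sigma)^2$.

## 3 Main results

Section 3.1 gives the lower bound and the estimator. Section 3.2 evaluates the bound. Section 3.3 treats growing rank and very small memory.

### 3.1 The efficiency bound

In this subsection $r$ is fixed and $R$ stays in a compact subset of $(0,\infty)$.

**Theorem 1 (Lower bound).** *Under Assumption 1, suppose $n\|D\|_F^2\to\infty$. Every $s$-bit estimator satisfies*
$$\sup_{\Sigma'\in\mathcal N(\Sigma)}n\,\mathbb E_{\Sigma'}\big(\hat f-f(\Sigma')\big)^2\ \ge\ (1-o(1))\,\underline V_s .$$

**Theorem 2 (Attainment and confidence intervals).** *Fix $\varepsilon>0$ and let $d^{40}\le n\le d^{O(1)}$. There is an $s$-bit estimator with output $(\hat f,\hat V)$ such that, uniformly over $\Sigma\in\mathcal C_r$ with $\|D\|_F\ge d^{-3}$,*
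$$n\,\mathbb E\big(\hat f-f(\Sigma)\big)^2\le(1+\varepsilon+o(1))\,\overline V_s,\qquad \sqrt{n/\hat V}\,\big(\hat f-f(\Sigma)\big)\Rightarrow N(0,1),$$
*and $\hat V\le(1+\varepsilon)\overline V_s$ with probability tending to one.*

**Proposition 3 (Comparison of the bounds).** *Let $\mathsf v=d^{-1}\sum_i(\lambda_i-\bar\lambda)^2$. Then*
$$\underline V_s\le\overline V_s\le(1+CR\,\mathsf v)\,\underline V_s,$$
*where $C$ depends only on $\kappa$ and an upper bound for $R$.*

These results have three consequences.

- **Exact constants.** If $\mathsf v\to0$, then $\overline V_s/n$ is the asymptotic minimax risk over $\mathcal N(\Sigma)$ in the range of Theorem 2. This allows $o(d)$ arbitrary eigenvalues besides a flat bulk. For any other spectrum the bounds differ by a constant factor, which tends to one as $R\to0$.
- **The loss is permanent.** Theorem 1 places no upper limit on $n$. More data do not restore the classical variance.
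- **No spiked assumption.** The intervals $\hat f\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ are valid for every tail spectrum in $\mathcal C_r$.

### 3.2 Eigenvalues and loadings

Let $D^\perp$ be the compression of $D$ to $\mathcal E^\perp$, and recall that $\tau=\bar\lambda/(4^R-1)$.

**Corollary 4 (Explicit forms).**

1. *If $r=1$, $p=0$ and $f=\lambda_1$, then $\overline V_s=2(\lambda_1+\tau)^2$.*
2. *Let $\Sigma=\sigma^2I+(\lambda_1-\sigma^2)uu^\top$, $p=1$ and $f=u_1^2$, where $0\ne u_1\to0$ and $R$ is fixed. Then*
$$\frac{\overline V_s}{4u_1^2}=\frac{\sigma^2(\lambda_1+\tau)}{(\lambda_1-\sigma^2)^2}+o(1).$$
3. *In general, with $C$ depending only on $\kappa$,*
$$0\le\overline V_s^{1/2}-\sqrt2\,\tau\|D^\perp\|_*\le C\sqrt{1+\tau}\,\|D\|_* .$$

**Remark (Bits and the tail-to-signal ratio).** With two bits per variable, the standard error for $\lambda_1$ exceeds the offline one by at most a factor $16/15$. For small $R$ the factor is approximately $\nu_2^2/(2s\ln2)$, where $\nu_2^2=\sum_{l>1}\lambda_l/\lambda_1$ is the ratio that governs the convergence rate in [4].

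**Remark (Beyond the spiked model).** In part 2, $\overline V_s/(4u_1^2)$ is the asymptotic variance for $|u_1|$. At $\tau=0$ it is the variance in [5]. For a general covariance, $D=u_1(uw^\top+wu^\top)$ with $w=(\lambda_1I-\Sigma)^\dagger e_1$. Part 3 then gives the leading term
$$2\tau^2\big(|w|^2-w_1^2\big).$$
The factor in parentheses tends to zero in the spiked model. It is bounded below when $e_1$ has non-negligible weight on two separated tail eigenvalues. The price of memory then changes from $d/s$ to $(d/s)^2$, because the influence function involves two unknown vectors instead of one.

### 3.3 Growing rank and small memory

Take $\kappa=4$ and $\mu=3/2$. Let $\mathcal R(f)$ be the minimax mean squared error of $s$-bit estimators over $\mathcal C_r$.

**Theorem 5 (Rates).** *Let $1\le r\le d/2$, with $d$ sufficiently large. The lower bounds below hold for all $n\ge d$, and the upper bounds for $d^{40}\le n\le d^{O(1)}$.*

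1. *For $s\ge d$,*
$$\frac rn\max\Big(1,\frac{dr}{s+r\sqrt s}\Big)\ \lesssim\ \mathcal R(\lambda_1+\dots+\lambda_r)\ \lesssim\ \frac rn\max\Big(1,\frac{dr}s\Big).$$
2. *For $s\ge d$ and each entry $P_{ab}$, we have $\mathcal R(P_{ab})\lesssim1/n$.*
3. *For $r=1$ and $1\le s\le d$, we have $\mathcal R(\lambda_1)\gtrsim\min\{1,\,d^2/(s^2n)\}$.*

The bounds in part 1 match whenever $s\ge r^2$. For every $r\le d/2$, they show that the rate $r/n$ requires order $dr$ bits and that this many suffice.

## 4 Main proof ideas

For the lower bound, we split each observation as $X=\tilde X+\sqrt\alpha Z$, where $Z$ is standard Gaussian and independent of the unknown basis. We then identify a small subspace containing what the algorithm knows about the score. A union bound over the $2^s$ states limits the information in that subspace, and this produces the cost $\underline c$.

The rest of the score can be expressed through $Z$. To retain it, the algorithm would have to keep running sums in order $d$ directions. A multiscale argument shows that $O(d)$ bits cannot do so.

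For the upper bound, we round the entries of $\Sigma$ to a suitably shifted grid. Fresh observations reproduce any rounded entry on demand, so the stream acts as a read-only copy of a pilot matrix. From this pilot we generate many unbiased $s$-bit quantizations of the gradient and use them in turn.

## 5 Discussion

The memory needed for inference is governed by the cost of describing the influence function. For PCA functionals this yields a variational formula for the optimal variance.

Several questions remain open. For a non-flat tail and intermediate $R$, we do not know where the optimal constant lies between $\underline V_s$ and $\overline V_s$. Theorem 5(1) leaves a gap when $s<r^2$. All results assume Gaussian data and a bounded condition number. Finally, our estimator establishes a statistical limit and is not practical: it uses a large, unoptimized polynomial sample size and unrestricted computation between observations.

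## Appendix A. Properties of the design problem

Let $\mathsf c$ be either cost and put $\|\Delta\|_s^2=\max_{\mathsf c(H)\le s}\mathcal I_H(\Delta)$. The corresponding variance $V$ is the squared dual norm of $D$, and we regard it as a function of an arbitrary symmetric $D$. Completing the square gives
$$y^\top K_Hy=\max\big\{2v^\top y-v^\top\Sigma v-|x|^2:\ v\in\mathcal E+H^{1/2}x\big\},\tag{A.1}$$
where the maximum is over $v$ and $x$. Any factor $L$ with $LL^\top=H$ may replace $H^{1/2}$.

**Lemma A.1.** *Let $R$ be bounded above.*

1. *The matrix $K_H\preceq\Sigma^{-1}$ increases with $H$ and decreases with $\Sigma$. The quantity $\operatorname{tr}(K\Delta)^2$ increases with $K\succeq0$.*
2. *If $\mathsf c(H)\le s$, then $\operatorname{tr}H\le CR$. If $\overline c(H)\le s$, then $\operatorname{tr}H\le1/\tau$.*
3. *Changing $s$, or $\Sigma$ in the Loewner order, by a bounded factor $1+\varepsilon$ changes $\|\cdot\|_s$ by a factor at most $(1+\varepsilon)^C$.*
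4. *If $R$ is also bounded below, then $\|\Delta\|\lesssim\|\Delta\|_s\lesssim\|\Delta\|_F$. Hence $\|D\|_F\lesssim V^{1/2}\lesssim\|D\|_*$.*

*Proof.* Part 1 follows from (A.1) and $\Delta K\Delta\succeq0$. Part 2 follows from $\det(I+\lambda H)\ge1+\lambda\operatorname{tr}H$.

For part 3, (A.1) gives $K_{aH}(\Sigma/a)=aK_H(\Sigma)$, so $K_{aH}\succeq aK_H$ for $a\le1$. For bounded $x\ge0$ we have $\log(1+ax)\le a^c\log(1+x)$, and hence $\mathsf c(aH)\le a^c\mathsf c(H)$. Thus scaling $H$ by $(1+\varepsilon)^{-C}$ restores feasibility after either change.

For part 4, let $y$ be a unit vector. Choose a unit $w\perp\mathcal E$ with $y\in\mathcal E+\mathbb Rw$, and a feasible $H=hww^\top$ with $h\asymp1$. Then (A.1) gives $K_H\succeq yy^\top/(\kappa+1/h)$, which proves the first inequality. The second follows from $K_H\preceq\kappa I$. ∎

**Lemma A.2 (Reduction to bounded dimension).** *Let $\mathcal S_0\subset\dots\subset\mathcal S_{q-1}=\mathcal S$ be subspaces with projectors $P_i$. Suppose $\mathcal S_0\supset\mathcal E+\operatorname{range}D$ and $\|(I-P_{i+1})\Sigma P_i\|\le q^{-3}$ for $i\le q-2$. Let $V_{\mathcal S}$ be the variance when designs must be supported on $\mathcal S$. Then*
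$$V\le V_{\mathcal S}\le(1+C/q)\sup_{\operatorname{range}\Delta\subset\mathcal S}\frac{\langle D,\Delta\rangle^2}{\|\Delta\|_s^2}\le(1+C/q)V.$$

*Proof.* Put $\Pi=q^{-1}\sum_iP_i$. Up to an error $C/q$, the matrix $\Sigma$ is block tridiagonal in the eigenspaces of $\Pi$. Consecutive eigenvalues of $\Pi$ differ by $1/q$, so $\|[\Sigma,\Pi]\|\le C/q$.

The commutator $Y=[\Sigma^{1/2},\Pi]$ solves $\Sigma^{1/2}Y+Y\Sigma^{1/2}=[\Sigma,\Pi]$. Hence $\|Y\|\le C/q$ and $\Pi\Sigma\Pi\preceq(1+C/q)\Sigma$. Replacing $v$ by $\Pi v$ in (A.1) gives
$$\Pi K_H\Pi\preceq(1+C/q)K_{\Pi H\Pi}.$$
Consequently $\mathcal I_H(\Pi\Delta\Pi)\le(1+C/q)\,\mathcal I_{\Pi H\Pi}(\Delta)$. The design $\Pi H\Pi$ is supported on $\mathcal S$ and costs no more than $H$. Since $\langle D,\Pi\Delta\Pi\rangle=\langle D,\Delta\rangle$, the middle inequality follows. The other two are immediate. ∎

### A.1 Proof of Proposition 3

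Jensen's inequality and Taylor's formula give $0\le\overline c(H)-\underline c(H)\le Cd\,\mathsf v\,\|H\|_F^2$. By Lemma A.1(2), $\underline c(H)\le s$ implies $\overline c(H)\le(1+CR\mathsf v)s$. The scaling argument of Lemma A.1(3) completes the proof. ∎

### A.2 Proof of Corollary 4

Every feasible $H$ is dominated by $\tau^{-1}$ times the projector onto $\mathcal E^\perp$. Conversely, $ww^\top/\tau$ is feasible for every unit $w\perp\mathcal E$.

For part 1, write $u=u^{(1)}$. The direction $\Delta=uu^\top$ gives the lower bound, because $K_H\preceq(\Sigma+\tau I)^{-1}$. The design $H=uu^\top/\tau$ gives the same value as an upper bound.

For part 2, Lemma A.1(3,4) lets us take $u\perp e_1$ and replace $D/(2u_1)$ by $(ue_1^\top+e_1u^\top)/(2(\lambda_1-\sigma^2))$. On $\operatorname{span}(e_1,u)$, every feasible $K_H$ is at most $\operatorname{diag}(\sigma^{-2},(\lambda_1+\tau)^{-1})$, with equality for $H=uu^\top/\tau$. This design and the direction $\Delta=ue_1^\top+e_1u^\top$ give the stated value.

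For part 3, (A.1) gives $K_H\preceq H$ on $\mathcal E^\perp$. Thus $\Delta=\operatorname{sign}(D^\perp)$ has $\mathcal I_H(\Delta)\le1/(2\tau^2)$, which proves the lower bound. For unit vectors $w\perp\mathcal E$ and $e\in\mathcal E$, the design $ww^\top/\tau$ satisfies both $K_H\succeq ww^\top/(\kappa+\tau)$ and $K_H\succeq ee^\top/\kappa$. So the dual norms of $ww^\top$, $ew^\top+we^\top$ and $ee^\top$ are at most $\sqrt2(\kappa+\tau)$, $C\sqrt{1+\tau}$ and $C$. Apply the triangle inequality to the spectral and singular value decompositions of the blocks of $D$. ∎

## Appendix B. Fisher information of a streaming algorithm

Bayes risks are averages over $\omega$, so we may fix the seed. In this appendix $\|\cdot\|_s$ refers to $\underline c$, $R\asymp1$, and the spectrum of $\Sigma$ lies in $[\kappa^{-1},\kappa]$. Let $\Delta$ have bounded rank $k$ and $\|\Delta\|=1$. Let $O$ be Haar distributed on $\mathbb G$, and write $\Sigma_O=O\Sigma O^\top$ and $\Delta_O=O\Delta O^\top$.

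**Proposition B.1.** *Suppose the observations have covariance $\Sigma_O+\theta\Delta_O$. As $n,d\to\infty$, the Fisher information of $(O,M_n)$ at $\theta=0$ is at most $(1+o(1))\,n\|\Delta\|_s^2$, uniformly over $\Sigma$, $\Delta$ and the algorithm.*

**Noise splitting.** Put $\alpha=1/(2\kappa)$ and write $X_t=\tilde X_t+\sqrt\alpha Z_t$. Here $\tilde X_t\sim N(0,\Sigma_O-\alpha I)$ given $O$, and $Z_t\sim N(0,I)$ is independent of $(O,\tilde X_t)$. The score in a symmetric direction $A$ is
$$\ell_A(x)=\tfrac12\big\langle A,\ \Sigma_O^{-1}xx^\top\Sigma_O^{-1}-\Sigma_O^{-1}\big\rangle.$$
Gaussian conditioning gives
$$\ell_A(X_t)=\frac1{2\alpha}\,\mathbb E\big[\langle A,Z_tZ_t^\top-I\rangle\mid O,X_t\big].\tag{B.1}$$

**An entropy inequality.** Let $\nu$ be a law on $(\mathbb R^d)^b$ whose average second moment is $I+S$. Comparing $\nu$ with $N(0,I+S)^{\otimes b}$ shows that
$$\mathrm{KL}\big(\nu\,\|\,N(0,I)^{\otimes b}\big)\ge\frac b2\big[\operatorname{tr}S-\log\det(I+S)\big]\ge cb\big(\|S'\|_F^2+\operatorname{tr}S''\big).\tag{B.2}$$
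Here $S=S'+S''$ separates the eigenvalues in $[-1,1]$ from those above $1$. Note that $0\preceq S''\preceq I+S$.

The first lemma adapts the multiscale information measure of [11].

**Lemma B.2 (Unknown directions cannot be accumulated).** *Let $Z_1,\dots,Z_L$ be i.i.d. $N(0,I_d)$ and independent of $(O,\mathcal G)$. Let $M_0$ be $\mathcal G$-measurable, and let $M_t\in\{0,1\}^s$ be a function of $(\mathcal G,M_{t-1},Z_t)$. Let $a,g$ be $(O,\mathcal G)$-measurable vectors of norm at most one, with $\mathbb E[gg^\top\mid\mathcal G]\preceq\Lambda I/d$. Put $\zeta_t=a^\top(Z_tZ_t^\top-I)g$. For $L\ge16$ and every square-integrable function $\Phi$ of $(O,\mathcal G,M_L)$,*
$$\Big(\mathbb E\,\Phi\sum_{t\le L}\zeta_t\Big)^2\le C\,\frac{1+\Lambda s/d}{\log\log L}\;L\,\mathbb E\Phi^2 .$$

For a subspace $\mathcal V$ with basis matrix $Q$, put
$$K_{\mathcal V}=Q(Q^\top\Sigma_OQ)^{-1}Q^\top,\qquad j(\mathcal V)=\tfrac12\operatorname{tr}(K_{\mathcal V}\Delta_O)^2.$$
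An *auxiliary sample* is a further copy of $\tilde X_t$, conditionally independent of everything else given $O$.

**Lemma B.3 (Cost of a known subspace).** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. Let $m$ be fixed, let $M_0$ be any $s$-bit random variable, and let $\mathcal V$ be a function of $M_0$ and $m$ auxiliary samples. Then*
$$\mathbb P\big\{\dim\mathcal V\le\delta d,\ \ j(\mathcal V)>(1+C\varepsilon)\|\Delta\|_s^2\big\}\to0 .$$

### B.1 Proof of Lemma B.2

For $t>L$, set $M_t=M_L$. The martingale $N_t=\mathbb E[\Phi\mid O,\mathcal G,Z_{\le t}]$ is a function of $(O,\mathcal G,M_t)$. For $j,l\le L$ and $t=j+l-1$, define
$$S=\mathbb E[Z_jZ_j^\top-I\mid\mathcal G,Z_{<j},M_t],\qquad \iota_{j,l}=I(Z_j;M_t\mid\mathcal G,Z_{<j}).$$
Conditioning also on $O$ does not change $S$. For each $t$, the chain rule bounds the sum of the corresponding terms $\iota_{j,l}$ by $s$. Hence $\sum_{j,l}\iota_{j,l}\le2Ls$.

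Since $g$ and $S$ are independent given $\mathcal G$, (B.2) yields
$$\mathbb E|S'g|^2+\mathbb E\,g^\top S''g\le C\Lambda\iota_{j,l}/d .$$
Also $(a^\top S''g)^2\le(a^\top S''a)(g^\top S''g)$. Each factor on the right is bounded by a conditional expectation of a $\chi_1^2$ variable, so it has an exponential tail. Truncating the first factor at $16\log(l+1)$ gives
$$A_{j,l}:=\mathbb E(a^\top Sg)^2\le C\log(l+1)\,\Lambda\iota_{j,l}/d+Cl^{-2}.$$

We have $\mathbb E\Phi\zeta_j=\mathbb E[(N_t-N_{j-1})\,a^\top Sg]$. At a fixed lag $l$, each martingale increment appears in at most $l$ of these differences. Cauchy–Schwarz therefore gives
$$\Big(\sum_j\mathbb E\Phi\zeta_j\Big)^2\le l\,\mathbb E\Phi^2\sum_jA_{j,l}.$$
Divide by $l\log(l+1)$ and sum over $l\le L$. ∎

### B.2 Proof of Lemma B.3

**Step 1: From subspaces to designs.** Round the eigenvalues of $\Sigma$ down to powers of $1+\varepsilon$, obtaining $\Sigma_\varepsilon$. The smallest $\Sigma_\varepsilon$-invariant subspace $\mathcal S$ containing $\mathcal E+\operatorname{range}\Delta$ has dimension $k_1\le C/\varepsilon$.

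For a matrix $Y$ with $d$ rows, let $Y_1$ and $Y_2$ be its projections onto $\mathcal S\ominus\mathcal E$ and $\mathcal S^\perp$. When $G=Y_2^\top\Sigma_\varepsilon Y_2$ is invertible, put $H(Y)=Y_1G^{-1}Y_1^\top$.

Suppose $O^\top\mathcal V\subset\mathcal E+\operatorname{range}Y$. Compare (A.1) with
$$y^\top K_{\mathcal V}y=\max_{v\in\mathcal V}\{2v^\top y-v^\top\Sigma_Ov\}.\tag{B.3}$$
Since $\mathcal S$ is invariant, $O^\top K_{\mathcal V}O\preceq K_{H(Y)}(\Sigma_\varepsilon)$ as forms on $\mathcal S$. By Lemma A.1(3), it suffices to prove
$$\psi(H(Y)):=\tfrac12\log\det\big(I+H(Y)\otimes\Sigma_\varepsilon|_{\mathcal S^\perp}\big)\le s\ln2+\varepsilon d.\tag{B.4}$$

**Step 2: One value of the state.** Write the auxiliary samples as $\sqrt\alpha\,O\xi_i$. The vectors $\xi_i$ are independent of $O$ and Gaussian with covariance at least $I$. Put $\Xi=[\xi_1,\dots,\xi_m]$ and $q=\lfloor\delta d\rfloor$.

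Evaluate $\mathcal V$ at a fixed string in place of $M_0$, replacing it by $\{0\}$ if its dimension exceeds $q$. Enlarge it to dimension $p+m+q$ so that it contains $\mathcal E$ and the auxiliary samples. Given these samples and $\Xi$, the remaining part of $O$ is Haar distributed. Hence $O^\top\mathcal V$ is distributed as $\mathcal E+\operatorname{range}Y$, where $Y=[\Xi,\Gamma]$ and $\Gamma$ is an independent standard Gaussian $d\times q$ matrix.

The event $\|\Xi_1\|_F^2\le\sqrt d$ has probability tending to one and does not depend on the string, so we work on it. For a large constant $C_1$, we have $\|Y\|^2\le C_1d$ except with probability $4^{-s}$.

**Step 3: A union bound.** If (B.4) fails, choose $a\le1$ so that $aH(Y)$ satisfies it with equality. The matrix
$$A=aG^{-1/2}Y_1^\top Y_1G^{-1/2}$$
has rank at most $k_1$ and bounded trace. Moreover, $\psi(A)=s\ln2+\varepsilon d$ and $\operatorname{tr}(AG)\le\|Y_1\|_F^2$.

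Positive semidefinite matrices of this size, rank and cost have a nuclear-norm $\eta$-net with at most $(C/\eta)^{k_1(m+q)}$ elements. Some element $A_0$ therefore satisfies
$$\|\Gamma_1\|_F^2\ge\operatorname{tr}(A_0G)-C\eta d.$$
The matrices $\Gamma_1$ and $G$ are independent. The Gaussian Laplace transform and the concavity of $\psi$ give
$$\mathbb Ee^{(1-\eta)\|\Gamma_1\|_F^2/2}\le\eta^{-k_1q/2},\qquad \mathbb Ee^{-(1-\eta)\operatorname{tr}(A_0G)/2}\le e^{-(1-\eta)\psi(A_0)}.$$
By Markov's inequality, the probability that such an $A_0$ exists is at most
$$2^{-s}\exp\{-\varepsilon d+C\eta d+Ck_1(m+q)\log(C/\eta)\}.$$
Choose $\eta$, and then $\delta$, so that this is $o(2^{-s})$. Summing over all $2^s$ strings proves the lemma. ∎

### B.3 Proof of Proposition B.1

**Step 1: Reduction to one epoch.** Reveal the state every $L$ steps, padding the last epoch if necessary. This can only increase Fisher information, and the information in the resulting Markov chain is the sum over its transitions. It therefore suffices to bound
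$$J=\mathbb E\Phi^2,\qquad \Phi=\mathbb E\Big[\sum_{t\le L}\ell_{\Delta_O}(X_t)\ \Big|\ O,M_0,M_L\Big].$$
The initial $s$-bit state $M_0$ may depend arbitrarily on $O$.

**Step 2: The known subspace.** Write $\Delta_O=FAF^\top$, where $F$ has $k$ orthonormal columns and $\|A\|=1$. Fix a small $\varepsilon$ and a large $\Lambda$. Define
$$\Psi_m=\sup_{\mathcal V}\ \mathbb E\big[\operatorname{tr}(F^\top K_{\mathcal V}F)-\Lambda\dim\mathcal V/d\big],$$
where $\mathcal V$ ranges over functions of $M_0$ and $m$ auxiliary samples. This use of extra observations is a variant of pinning [12].

The sequence $\Psi_m$ is nondecreasing and lies in $[0,k\kappa]$. Thus $\Psi_{m+L}\le\Psi_m+\varepsilon$ for some $m\le CL/\varepsilon$. Choose $\mathcal V$ within $\varepsilon$ of the supremum $\Psi_m$. Then $\mathbb E\dim\mathcal V\le Cd/\Lambda$. Since $j(\mathcal V)$ is bounded, Lemma B.3 and Markov's inequality give
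$$\mathbb Ej(\mathcal V)\le(1+C\varepsilon)\|\Delta\|_s^2+C/(\Lambda\delta)+o(1).\tag{B.5}$$

**Step 3: The remainder is diffuse.** Let $\mathcal G$ consist of $M_0$, the auxiliary samples and $\tilde X_1,\dots,\tilde X_L$. Put $F^\parallel=\Sigma_OK_{\mathcal V}F$ and $F^\perp=F-F^\parallel$.

Let $P'$ be a $\mathcal G$-measurable orthogonal projector. In (B.3), add $\kappa^{-1}P'(y-\Sigma_OK_{\mathcal V}y)$ to the maximizer. This shows that adjoining $\operatorname{range}P'$ to $\mathcal V$ increases $\operatorname{tr}(F^\top K_{\mathcal V}F)$ by at least $\kappa^{-1}\|P'F^\perp\|_F^2$. The enlarged subspace competes in $\Psi_{m+L}$, so
$$\kappa^{-1}\mathbb E\|P'F^\perp\|_F^2-\Lambda\,\mathbb E\operatorname{rank}P'/d\le2\varepsilon .$$
Choose $P'$ to project onto the eigenvalues of $\mathbb E[F^\perp F^{\perp\top}\mid\mathcal G]$ that exceed $2\kappa\Lambda/d$. With $F^\circ=(I-P')F^\perp$, we obtain
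$$\mathbb E\|P'F^\perp\|_F^2\le4\kappa\varepsilon,\qquad \mathbb E[F^\circ F^{\circ\top}\mid\mathcal G]\preceq2\kappa\Lambda I/d .$$

**Step 4: Splitting the score.** Write $\Delta_O=\Delta_1+\Delta_2$ with $\Delta_1=F^\parallel AF^{\parallel\top}$, and use the identity $J=\mathbb E\,\Phi\sum_t\ell_{\Delta_O}(X_t)$.

Given $(O,\mathcal V)$, the variables $\ell_{\Delta_1}(X_t)$ are independent and centered. Their variance is $j(\mathcal V)$, because $K_{\mathcal V}\Sigma_OK_{\mathcal V}=K_{\mathcal V}$. They contribute at most $(JL\,\mathbb Ej(\mathcal V))^{1/2}$.

By (B.1), the contribution of $\Delta_2$ is
$$\frac1{2\alpha}\,\mathbb E\,\Phi\sum_t\big\langle F^\perp A(F+F^\parallel)^\top,\ Z_tZ_t^\top-I\big\rangle .$$
Here $F$, $F^\parallel$ and $F^\perp$ have bounded norm. The part containing $P'F^\perp$ is at most $C\sqrt{JL\varepsilon}$, by Cauchy–Schwarz. The part containing $F^\circ$ is a sum of $k$ terms covered by Lemma B.2. Therefore
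$$\sqrt{J/L}\le\sqrt{\mathbb Ej(\mathcal V)}+C\sqrt\varepsilon+C\sqrt{\Lambda/\log\log L}.$$
Choose $\varepsilon$, $\delta$, $\Lambda$ and $L$ in this order, and then let $d\to\infty$. The claim follows from (B.5) and $\|\Delta\|_s\gtrsim1$. ∎

### B.4 Proof of Theorem 1

Apply Lemma A.2 to the Krylov spaces generated by $\mathcal E+\operatorname{range}D$. This gives a direction $\Delta$ of bounded rank, with $\|\Delta\|=1$ and
$$\langle D,\Delta\rangle^2\ge(1-\varepsilon)\,\underline V_s\|\Delta\|_s^2\gtrsim\|D\|_F^2.$$
Give $\theta$ the cosine-squared density on $[-a/\sqrt n,a/\sqrt n]$, whose Fisher information is $\pi^2n/a^2$. On this interval,
$$\partial_\theta f(\Sigma+\theta\Delta)=\langle D,\Delta\rangle+O(a/\sqrt n)=(1+o(1))\langle D,\Delta\rangle.$$

The van Trees inequality [13] bounds the Bayes risk below by $(\mathbb E\,\partial_\theta f)^2$ divided by the sum of the prior information and the average data information. Apply it to the observation $(O,M_n)$. By Proposition B.1 and Lemma A.1(3), the Bayes risk is at least
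$$\frac{(1-o(1))\langle D,\Delta\rangle^2}{n\,(\|\Delta\|_s^2+\pi^2/a^2)}.$$
Let $a\to\infty$ and $\varepsilon\to0$. ∎

## Appendix C. Construction of the estimator

Throughout, $d^{40}\le n\le d^{O(1)}$ and $s\gtrsim d$. A quantity is *negligible* if it is smaller than every inverse power of $d$. Numbers are stored with $O(\log^3d)$ bits. We clip the output to a polynomially bounded interval, so events of negligible probability do not affect the risk.

### C.1 A pilot that can be read from the stream

We use shifted rounding, as in replicable estimation [14]. Put $h=n^{-1/3}$. By Bernstein's inequality, $O(d^4h^{-2}\log^2d)$ fresh observations estimate any one entry of $\Sigma$ to within $h/(30d^2)$, with negligible failure probability.

Consider the grids $jh/(3d^2)+h\mathbb Z$ for $0\le j<3d^2$. Each entry is at distance less than $h/(6d^2)$ from at most one grid. Hence some grid is at least this far from every entry.

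Test the grids in turn, one entry at a time. Keep the first grid for which all estimated distances are at least $h/(10d^2)$. Such a grid is found, and its true distances are at least $h/(15d^2)$.

Let $\Sigma_0$ be $\Sigma$ rounded down entrywise to this grid. Rounding a fresh estimate now returns the corresponding entry of $\Sigma_0$ exactly. We call this operation a *read*. It uses polylogarithmic memory, and $d^{8+o(1)}$ reads use $o(n)$ observations. Also $\|\Sigma_0-\Sigma\|_F\le dh$. A subscript $0$ denotes evaluation at $\Sigma_0$.

### C.2 Linear algebra with $o(d)$ bits

We use block recursion in the style of [15]. Split the coordinates into $K=\lceil\log^4d\rceil$ blocks, so that one block of a vector takes $O(d/\log d)$ bits.

A block of a matrix product can be applied to a vector block using $2K$ such operations for its factors and $O(1)$ extra vector blocks. Thus $O(\log\log d)$ levels of sums and products use $o(d)$ bits and $d^2(CK)^{O(\log\log d)}=d^{2+o(1)}$ reads. For polynomially bounded matrices, rounding errors grow by at most $e^{O(\log d\log\log d)}$ and remain negligible.

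This covers the following computations, each to negligible error.

- **The projector $P_0$.** Iterate $A\mapsto(3A-A^3)/2$ from $(\Sigma_0-\mu I)/(2\kappa)$. After $O(\log\log d)$ steps, the result is within $e^{-\log^3d}$ of $2P_0-I$.
- **The gradient $D_0$.** The matrix $D_0-\beta P_0$ is the derivative of $P$ in direction $B$. Use a finite difference with step $e^{-\log^2d}$.
- **Resolvents at constant distance from the spectrum.** Use the normal equations and $(I-A)^{-1}=\prod_j(I+A^{2^j})$.

Traces cost $d^{3+o(1)}$ reads. Given $(\Sigma_0,\omega)$, repeating any computation gives the same answer.

### C.3 Storing an unbiased quantization

**Lemma C.1.** *Let $|w|\le C$, and suppose the blocks of $w$ can be computed as above. With $o(d)$ working bits, one can encode*
$$v=w+\xi/\sqrt{\operatorname{tr}\Sigma_0},\qquad \xi\sim N(0,I_d).$$
*Except with negligible probability, the code has length at most $\frac d2\log_2(1+\bar\lambda_0|w|^2)+o(d)$.*

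*Proof.* We apply the Poisson representation of [16] to each block. The reference law has independent $N(0,1/\operatorname{tr}\Sigma_0+|w|^2/d)$ coordinates. Let $\rho$ be the density ratio of the desired block law to the reference law.

The seed supplies reference samples $Y_i$ and unit-rate Poisson arrival times $t_i$. Store the index $i_*$ that minimizes $t_i/\rho(Y_i)$. By the Poisson mapping theorem, $Y_{i_*}$ has the desired law, and the minimum is an independent $\mathrm{Exp}(1)$ variable. Given both, $i_*-1$ has mean at most $t_{i_*}$. Hence $\mathbb E[i_*\mid Y_{i_*}]\le1+\rho(Y_{i_*})$, and so $\mathbb E[i_*/\rho(Y_{i_*})]\le2$.

Except with negligible probability, therefore, $\log i_*\le\log\rho(Y_{i_*})+\log^2d$. The sum of the log density ratios over all blocks is $\frac d2\log(1+\bar\lambda_0|w|^2)$ plus a centered Gaussian quadratic polynomial. That polynomial is $O(\sqrt d\log d)$ except with negligible probability. ∎

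### C.4 The one-step estimator

**Lemma C.2.** *Suppose $(\Sigma_0,\omega)$ generates i.i.d. pairs $(W,A)$ with the following properties.*

- *$W=[e_1,\dots,e_p,w_1,\dots,w_k]$, where $k\lesssim\min(d,s/d)$ and each $w_i$ is as in Lemma C.1.*
- *$A$ is symmetric, polynomially bounded and storable in $o(d)$ bits.*
- *$\sum_i\frac d2\log_2(1+\bar\lambda_0|w_i|^2)\le(1-\varepsilon)s$.*
- *$\|\mathbb E\,WAW^\top-D_0\|_F\le d^{-2}\|D_0\|_F$, up to negligible error.*

*Let $\hat W$ replace each $w_i$ by an independent quantization. Put $T=\operatorname{diag}(0_p,I_k)$ and*
$$\hat D=\hat WA\hat W^\top-\frac{\operatorname{tr}(AT)}{\operatorname{tr}\Sigma_0}\,I .$$
*Then some $s$-bit estimator satisfies*
$$n\,\mathbb E(\hat f-f)^2\le(2+o(1))\,\mathbb E\operatorname{tr}(\hat D\Sigma)^2+o(d^{-8}).$$

*Proof.* By construction, $\mathbb E\hat D=\mathbb E\,WAW^\top$. Run $N=d^3$ rounds of equal length, using $(1-o(1))n$ observations in total. In round $i$, store a fresh $\hat D_i$ and add the values $X_t^\top\hat D_iX_t$ to a single accumulator. Let $\hat\Sigma_i$ be the sample covariance of that round, and put $\bar D=N^{-1}\sum_i\hat D_i$.

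Next, for each pair $(a,b)$, recompute $(D_0-\bar D)_{ab}$ and estimate $\Sigma_{ab}$ by $\tilde\Sigma_{ab}$, using $n/(d^2\log d)$ fresh observations. The whole procedure needs at most $d^{8+o(1)}$ reads, all taken from separate observations. Output
$$\hat f=f(\Sigma_0)-\langle D_0,\Sigma_0\rangle+\frac1N\sum_i\langle\hat D_i,\hat\Sigma_i\rangle+\sum_{a,b}(D_0-\bar D)_{ab}\tilde\Sigma_{ab}.$$

We may analyze the version with error-free reads. Given $(\Sigma_0,\omega)$, its mean is $f(\Sigma_0)+\langle D_0,\Sigma-\Sigma_0\rangle$. The bias is therefore $O(d^2h^2)=o(d^{-4}n^{-1/2})$.

The third term has expected conditional variance $(2+o(1))\,\mathbb E\operatorname{tr}(\hat D\Sigma)^2/n$. The last term has expected conditional variance at most
$$\frac{Cd^2\log d}{n}\big(d^{-4}\|D_0\|_F^2+d^{-3}\,\mathbb E\|\hat D\|_F^2\big),$$
which is of smaller order. ∎

### C.5 Proof of Theorem 2

**Step 1: A subspace of bounded dimension.** Start from $\mathcal E$. Repeatedly adjoin a column of $D_0$ whose distance from the current span exceeds $d^{-4}\|D_0\|_F$. This stops after at most $2r$ additions and gives $\mathcal S_0$. The compression $D'$ of $D_0$ to $\mathcal S_0$ satisfies $\|D'-D_0\|_F\le d^{-3}\|D_0\|_F$.

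Obtain $\mathcal S_{i+1}$ from $\mathcal S_i$ by adjoining the images under $\Sigma_0$ of an orthonormal basis, omitting residuals smaller than $1/d$. All Gram–Schmidt coefficients are polynomially bounded, so Section C.2 applies.

Let $V_*$ be the variance for $(\Sigma_0,D')$ with cost $\overline c$, budget $(1-\varepsilon)s$, and designs supported on $\mathcal S=\mathcal S_{q-1}$. For a large fixed $q$, Lemmas A.1 and A.2 give
$$\|D\|_F^2\lesssim V_*\le(1+C\varepsilon)\overline V_s.$$

**Step 2: An optimal mixture.** We use the duality of optimal experimental design [17]. Consider the convex–linear game
$$\frac1{V_*}=\min_{\langle D',\Delta\rangle=1}\ \max_\pi\int\mathcal I_H(\Delta)\,\pi(dH),$$
with $\Delta$ supported on $\mathcal S$. The set of designs is compact and the maximum is coercive in $\Delta$. So there is a saddle point $(\Delta_*,\pi)$. Its optimality conditions are
$$\mathcal I_H(\Delta_*)=1/V_*\quad\pi\text{-a.s.},\qquad \tfrac12\int K_H\Delta_*K_H\,\pi(dH)=D'/V_* .$$
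By Carathéodory's theorem, $\pi$ can be taken to have boundedly many atoms. The algorithm computes them from the compressed matrices and $\bar\lambda_0$.

**Step 3: Implementation.** Draw $H\sim\pi$ and write $H=\sum_iw_iw_i^\top$ with orthogonal $w_i$. Put
$$G=W^\top\Sigma_0W+T,\qquad A=\tfrac12V_*\,G^{-1}W^\top\Delta_*WG^{-1}.$$
Then $\mathbb E\,WAW^\top=D'$ and $2\operatorname{tr}(AG)^2=V_*$.

We have $G\succeq cI$, and $\hat W^\top\Sigma\hat W-G\to0$ in every moment. The identity correction in $\hat D$ has Frobenius norm $O(\sqrt{V_*/d})$. Hence $2\operatorname{tr}(\hat D\Sigma)^2/V_*\to1$ in every moment, and Lemma C.2 gives the risk bound.

Given $(\Sigma_0,\omega)$, the main term is a sum of independent Gaussian quadratic forms. Their fourth central moments are at most a constant times their squared variances. Lyapunov's theorem gives asymptotic normality with $\hat V=V_*$. Finally, rescale $\varepsilon$. ∎

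## Appendix D. Proof of Theorem 5

### D.1 Upper bounds

For part 1, $D_0=P_0$. Take $k=\min(r,\lfloor s/d\rfloor)$ and
$$w_i=c\,P_0g_i/|P_0g_i|,\qquad A=\frac r{kc^2}\,I,$$
where the $g_i$ are standard Gaussian vectors from the seed and $c^2=1/(2\kappa)$. The cost is at most $s/2$, and $\mathbb E\,WAW^\top=P_0$. Independence gives $\mathbb E\|\hat D\|_F^2\le r+Cr^2/k$. Apply Lemma C.2.

For part 2, use
$$D_0=\frac1{2\pi i}\oint(z-\Sigma_0)^{-1}B(z-\Sigma_0)^{-1}\,dz$$
on the circle with diameter $[\mu,2\kappa]$. Sample $z$ uniformly. Let the $w_i$ be small constant multiples of the real and imaginary parts of $(z-\Sigma_0)^{-1}e_a$ and $(z-\Sigma_0)^{-1}e_b$. This represents $D_0$ as $\mathbb E\,WAW^\top$ with four vectors, bounded $A$ and cost at most $d/2$. Apply Lemma C.2. ∎

### D.2 Lower bounds

Let $U$ be a uniformly distributed $d\times r$ orthonormal frame. Consider
$$\Sigma_\theta=I+UU^\top+\theta\Delta_U,\qquad \Delta_U=UU^\top-\tfrac rdI,\qquad |\theta|\le\tfrac14 .$$
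These matrices lie in $\mathcal C_r$, and $\partial_\theta f\ge r/2$. By the van Trees inequality, an information bound $\jmath$ per observation gives risk $\gtrsim r^2/(n\jmath+1)$. The classical bound is $\jmath\lesssim r$, so we may assume $s\le d^2$.

Use epochs of length $b$ and the noise splitting of Appendix B. Put
$$\mathcal G=(M_0,\tilde X_1,\dots,\tilde X_b),\qquad S=\mathbb E\Big[\frac1b\sum_tZ_tZ_t^\top-I\ \Big|\ \mathcal G,M_b\Big].$$
For fixed $\mathcal G$, define $\varphi(U)=\sqrt b\,\|\langle\Delta_U,S\rangle\|_{L^2(Z)}$. By (B.1) and Jensen's inequality, the information per observation is at most $C\,\mathbb E\varphi(U)^2$.

Let $\mathbb E_0$ denote expectation over an independent uniform frame. The orthogonal group acts irreducibly on traceless symmetric matrices, so
$$\mathbb E_0\langle\Delta_U,S\rangle^2\le Cr\|S\|_F^2/d^2.\tag{D.1}$$

**Part 1.** By (B.2), $\mathbb E[\operatorname{tr}S-\log\det(I+S)]\le2s/b$. The operator norm of the sample covariance of the $Z_t$ exceeds $9(1+d/b)$ by an amount whose second moment is $O(e^{-cd})$. By Jensen's inequality, the same holds for $\|I+S\|$. Using $x^2\le C(1+x_+)(x-\log(1+x))$ for each eigenvalue gives
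$$\mathbb E\|S\|_F^2\lesssim(1+d/b)\,s/b .$$

The function $\varphi$ is a seminorm of $\Delta_U$ bounded by $\sqrt2\|\Delta_U\|_F$, so it is $C$-Lipschitz in $U$. Concentration on the special orthogonal group [18] gives $\mathbb E_0\exp\{cd(\varphi-\mathbb E_0\varphi)^2\}\le2$.

Each $\tilde X_t$ has a law within Kullback–Leibler divergence $Cr$ of a fixed isotropic Gaussian. Hence $I(U;\mathcal G)\le s+Cbr$. The entropy variational inequality and (D.1) now give
$$\mathbb E\varphi(U)^2\lesssim\frac{rs}{d^2}+\frac{rs}{db}+\frac{s+br}{d}.$$
Taking $b=\lceil\sqrt s\,\rceil$ yields $\jmath\lesssim(s+r\sqrt s)/d$. This proves part 1.

**Part 3.** Take $r=b=1$ and write $u$ for $U$. For fixed $\mathcal G$, the divergence in (B.2) is the logarithm of the inverse probability of the state. Its second moment is $O(s^2)$, so
$$\mathbb E_Z\big(\|S'\|_F^2+\operatorname{tr}S''\big)^2\lesssim s^2.$$
By (D.1), $\mathbb E_0\varphi\lesssim s/d$.

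For every unit $x$, Jensen's inequality gives $\|x^\top S''x\|_{L^2(Z)}\le\sqrt3$. Cauchy–Schwarz then shows that
$$|\nabla\varphi(u)|\lesssim\chi(u):=\big\|\,|S'u|\,\big\|_{L^2(Z)}+\big\|\,|(S'')^{1/2}u|\,\big\|_{L^4(Z)}.$$
The seminorm $\chi$ is $C$-Lipschitz and satisfies $\mathbb E_0\chi\lesssim\sqrt{s/d}$.

On the sphere, the logarithmic Sobolev inequality implies $\|g-\mathbb E_0g\|_q\le C\sqrt{q/d}\,\|\,|\nabla g|\,\|_q$ for $q\ge2$ [19]. Apply this first to $\chi$ and then to $\varphi$, with $q=C_2s$ for a large constant $C_2$. We obtain $\|\varphi\|_q\lesssim s/d$, uniformly in $\mathcal G$.

Maximizing over the $2^s$ values of $M_0$ costs a factor $2^{s/q}\le2$. Finally, the law of $\tilde X_1$ given $u$ differs from a fixed isotropic Gaussian only by a bounded variance factor in one direction. Its likelihood ratio therefore has bounded $L^{q/(q-2)}$ norm when $C_2$ is large. Hölder's inequality gives $\mathbb E\varphi(u)^2\lesssim s^2/d^2$, which proves part 3. ∎
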